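\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}

\title[Isolated MDS codes]{Code distances of MDS codes: isolated codes over exponentially large fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B05, 94B75, 51E21}

\keywords{Code distances, MDS codes, covering radius, complete arcs, Roth-Lempel codes.}

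\begin{document}
\begin{abstract}
In this paper, we ask how large $q$ must be to guarantee that every MDS code of length $n$ over $\FF_q$ belongs to a maximal chain of MDS codes. By an argument of Camps-Moreno, Gorla, and L\'opez, $q\geq 2^n$ suffices. We show that an exponential bound is unavoidable. For every fixed $0<R<1$, we prove that there are arbitrarily long MDS codes of dimension $k=Rn+O(1)$, over suitable prime fields of size at least $2^{cn}$ with $c=c(R)>0$, which have no MDS subcode of dimension $k-1$ and no MDS supercode of dimension $k+1$. Hence both code distances next to the minimum distance miss the Singleton Bound. For the same primes, we obtain complete arcs with $O(\log q)$ points in projective spaces of dimension $\Theta(\log q)$, a size which is optimal up to a constant factor. The proof is probabilistic and does not determine the best constant in the exponent.
\end{abstract}

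\maketitle

\section{Introduction}

Let $C\subseteq\FF_q^n$ be a linear code of dimension $k$, endowed with the Hamming metric. Camps-Moreno, Gorla, and L\'opez~\cite{CGL} attach to $C$ its code distances
$$\alpha_i(C)=\max\{d_{\min}(D)\ :\ \dim D=i,\ D\subseteq C\ \text{ or }\ D\supseteq C\},\qquad 1\leq i\leq n.$$
The Singleton Bound gives $\alpha_i(C)\leq n-i+1$, with equality exactly when $D$ can be chosen to be maximum distance separable (MDS). Reed-Solomon codes of length at most $q$ attain the bound for all $i$, while the MDS code over $\FF_9$ in~\cite[Example~3.16]{CGL} does not. This is how code distances tell MDS codes apart.

Over large fields they no longer do so. The count in~\cite[Theorem~6.6 and Remark~6.7]{CGL} shows that an $[n,k]_q$ MDS code has an MDS subcode of dimension $k-1$ as soon as $q>\binom{n-1}{k-1}$. Li and Yuan~\cite{LY} obtain a similar binomial bound for supercodes, and trace the existence statement back to Pellikaan~\cite{P96}. In particular, if $q\geq 2^n$, then every MDS code of length $n$ belongs to a maximal chain of MDS codes. Since MDS codes exist already for $q\geq n-1$, one may hope that a much smaller field is enough.

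In this paper, we show that the bound cannot be made subexponential, at any rate. Call an $[n,k]_q$ MDS code isolated if it has no MDS subcode of dimension $k-1$ and no MDS supercode of dimension $k+1$. For every fixed $0<R<1$, we find arbitrarily long isolated codes with $k=Rn+O(1)$ over suitable prime fields of size $q\geq 2^{cn}$, where $c=c(R)>0$. They satisfy
\begin{equation}\label{eq:isolated}
\alpha_{k-1}(C)=\alpha_k(C)=n-k+1,\qquad \alpha_{k+1}(C)=n-k-1.
\end{equation}
The construction works for every prime power $q\equiv1\pmod M$ with $M^{100}\leq q\leq 2^{cn}$, where $M$ is an integer bounded by a polynomial in $n$. A variant, which excludes only subcodes, works for every large length. Thus the field size beyond which all MDS codes of length $n$ belong to maximal chains of MDS codes is $2^{\Theta(n)}$.

MDS codes with no MDS subcode of codimension one correspond to complete arcs, and their duals are the MDS codes whose covering radius is smaller than the redundancy, see~\cite{K17,WDC}. The classical examples are extended Reed-Solomon codes of length $q+1$, when the normal rational curve is complete~\cite{D94}. Bartoli, Giulietti, and Platoni~\cite{BGP} obtain shorter ones from elliptic curves, and Kim and Vu~\cite{KV} find complete plane arcs of size $\sqrt q\,(\log q)^{O(1)}$. In all these families $q$ is bounded by a fixed power of $n$. We are not aware of earlier examples over exponentially large fields, or equivalently of complete arcs of size $O(\log q)$.

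Our codes are a multiplicative version of those of Roth and Lempel~\cite{RL89}: a Reed-Solomon code with one extra column on a secant line of the normal rational curve. Such columns, and the resulting condition on subset products, are known from twisted and column twisted Reed-Solomon codes, see~\cite{BPR,WL}. The problem is to choose $O(\log q)$ evaluation points so that no further column can be added. Candidates off the curve and off the secant line are deep holes of a Reed-Solomon code. The classifications of deep holes in~\cite{K17,F26} concern evaluation sets of size comparable to $q$, so we need a different argument. We describe candidates by their annihilating binary forms, as in~\cite{F26}. If there is an annihilator of small degree, we combine Weil's bound, used as in~\cite{CW07}, with the argument of Erd\H{o}s and R\'enyi on random subset sums~\cite{ER65}. Otherwise, we show that the successive projections of the candidate from random evaluation points multiply quickly, with a failure probability small enough for a union bound. Candidates on the curve are excluded by a zero-sum construction, which modifies Harborth's example for the Erd\H{o}s-Ginzburg-Ziv problem~\cite{H73}.

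Section~\ref{prelim} fixes the notation and recalls the results that we use. Section~\ref{short} deals with deep holes and leads to Theorem~\ref{thm:short} and Corollary~\ref{cor:lift}. The zero-sum construction is Proposition~\ref{prop:labels} in Section~\ref{sums}. In Section~\ref{isolated} we combine the two and prove our main result, Theorem~\ref{thm:main}, and its variant for every large length, Theorem~\ref{thm:everyn}. Section~\ref{chains} draws the consequences for chains of MDS codes and for complete arcs, and discusses the limits of the method.

\section{Preliminaries}\label{prelim}

In this section, we translate the problem into the language of arcs and binary forms. We do not distinguish between a nonzero vector and the projective point that it spans, when no confusion arises.

An {\bf arc} in the projective space of a $k$-dimensional vector space is a set of at least $k$ points, any $k$ of which are linearly independent. It is {\bf complete} if every point of the space lies in the span of $k-1$ points of the arc. The coordinates of an MDS code $C$, viewed as linear functionals on $C$, form {\bf the arc of $C$}. Equivalently, its points are the columns of a generator matrix. We use repeatedly that a vector space over $\FF_q$ is not the union of $q$ or fewer proper subspaces.

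\begin{proposition}\label{prop:arc}
Let $C$ be an $[n,k]_q$ MDS code with $k\geq2$. Then $\alpha_{k-1}(C)=n-k+1$ if the arc of $C$ is complete, and $\alpha_{k-1}(C)=n-k+2$ otherwise. The arc is not complete if $q\geq\binom{n}{k-1}$.
\end{proposition}

\begin{proof}
A subcode of dimension $k-1$ is the kernel of a nonzero functional $y$ on $C$. Its minimum distance is $n-k+1$ if $y$ vanishes on a minimum weight codeword of $C$, and $n-k+2$ otherwise. The former happens exactly when $y$ lies on one of the $\binom{n}{k-1}$ hyperplanes spanned by $k-1$ coordinates.
\end{proof}

The covering radius $\rho(C)$ is the least integer such that every syndrome is a linear combination of at most $\rho(C)$ columns of a parity check matrix. By~\cite[Theorem~5.10]{CGL}, a code of dimension $0<k<n$ satisfies
\begin{equation}\label{eq:radius}
\alpha_{k+1}(C)=\min\{d_{\min}(C),\rho(C)\}.
\end{equation}

Let $V_e$ be the space of forms of degree $e$ in $\FF_q[X,Y]$. We write $f(b)=f(b,1)$ for $b\in\FF_q$ and $f(\infty)=f(1,0)$. For $b\in\FF_q\cup\{\infty\}$, let $\nu(b)\in V_e^*$ be the functional $f\mapsto f(b)$. These points form the {\bf normal rational curve}, and any $e+1$ of them are linearly independent. Put
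$$L_b=X-bY,\qquad L_\infty=Y,\qquad f_S=\prod_{b\in S}L_b\quad\text{ for } S\subseteq\FF_q\cup\{\infty\}.$$
For $\eta\in\FF_q^*$, let $z_\eta=\nu(0)-(-1)^e\eta\,\nu(\infty)\in V_e^*$. If $S\subseteq\FF_q^*$ and $|S|=e$, then
\begin{equation}\label{eq:product}
z_\eta(f_S)=0\quad\text{ if and only if }\quad\prod_{a\in S}a=\eta.
\end{equation}
For $A\subseteq\FF_q^*$, we denote by $\Pi_j(A)$ the set of products of $j$ distinct elements of $A$.

For $z\in V_e^*$ and $g\in V_i$ with $i\leq e$, define $gz\in V_{e-i}^*$ by $(gz)(f)=z(gf)$. We say that $g$ {\bf annihilates} $z$ if $gz=0$. For $|S|\leq e$, the form $f_S$ annihilates $z$ if and only if $z\in\langle\nu(S)\rangle$. The next lemma is classical.

\begin{lemma}\label{lem:gcd}
Let $g,h$ be nonzero forms of degree at most $e$ which annihilate $z\in V_e^*$. If $\deg\lcm(g,h)\leq e+1$, then $\gcd(g,h)$ annihilates $z$.
\end{lemma}

\begin{proof}
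If $f\neq0$ has degree at most $e+1$, then its multiples in $V_e$ form a subspace of dimension $e+1-\deg f$. The subspaces associated with $g$ and $h$ intersect in the one associated with $\lcm(g,h)$. Comparing dimensions, their sum is the one associated with $\gcd(g,h)$.
\end{proof}

We conclude with two results from number theory.

\begin{theorem}[Weil, see {\cite[Section~2]{W97}}]\label{thm:weil}
Let $P\in\FF_q[t]$ have degree $s\geq1$, and let $\chi$ be a nontrivial character of $(\FF_q[t]/(P))^*$, extended by zero to the nonunits. Then $\bigl|\sum_{b\in\FF_q}\chi(t-b)\bigr|\leq(s-1)\sqrt q$.
\end{theorem}

\begin{theorem}[Siegel-Walfisz, see {\cite[Chapter~22]{Dav}}]\label{thm:SW}
Fix $\gamma>0$. If $x$ is large enough and $1\leq M\leq(\ln x)^\gamma$, then there is a prime $q\equiv1\pmod M$ with $x/2<q\leq x$.
\end{theorem}

\section{Short evaluation sets}\label{short}

In this section, we find $O(\log q)$ points of the normal rational curve, with parameters in a given subgroup of $\FF_q^*$, whose hyperplanes cover everything outside the curve and one secant line.

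\begin{definition}
A functional $z\in V_e^*$ is {\bf special} if it is a multiple of some $\nu(b)$ or belongs to $\langle\nu(0),\nu(\infty)\rangle$. For $e\geq4$, it is {\bf generic} if no nonzero quartic form annihilates it.
\end{definition}

A generic functional is annihilated by no nonzero form of degree at most four. In particular, it is not a linear combination of four points of the curve.

Throughout the section, $K\subseteq\FF_q^*$ is a subgroup of index $M\leq q^{1/100}$, and
$$\kappa=|K|\geq q^{0.99}/2,\qquad d=\lceil40\ln q\rceil.$$
We assume that $q$ is large, and all implied constants are absolute. Let $x_1,x_2,\ldots$ be independent uniform elements of $K$ and let $B=\{x_1,\ldots,x_{50d}\}$. With probability $1-o(1)$, these $50d$ elements are distinct. We group the sequence into the pairs $(x_1,x_2),(x_3,x_4),\ldots$.

\subsection{Functionals annihilated by a quartic}

We first show that the forms $f_S$ represent all the residue classes that they can be expected to.

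\begin{lemma}\label{lem:residues}
With probability $1-o(1)$, the following holds. Let $h$ be a nonzero quartic form, let $H=XYh$, and let $f\in V_d$ be coprime to $H$, with $z_u(f)=0$ for some $u\in K$. Then there are $S\subseteq B$ with $|S|=d$ and $\lambda\in\FF_q^*$ such that $H$ divides $f_S-\lambda f$.
\end{lemma}

\begin{proof}
Fix $h$. Choose a basis $L,L'$ of $V_1$ with $L\nmid H$ and let $t=L'/L$. Then $H/L^6$ is a polynomial of degree $6$ in $t$. Let
$$\Gamma=\bigl(\FF_q[t]/(H/L^6)\bigr)^*\big/\,\FF_q^*.$$
For a form $g$ coprime to $H$, let $[g]\in\Gamma$ be the class of $g/L^{\deg g}$. We have to find $S$ with $[f_S]=[f]$.

Since $0$ and $\infty$ are roots of $H$, the ratio of the values at these two points defines a homomorphism $\theta:\Gamma\to\FF_q^*$. Letting $\gamma=-L(\infty)/L(0)$, we have $\theta[L_a]=\gamma a$ and $\theta[f]=\gamma^du$. Let $\Psi$ be the group of characters of $\Gamma$ of the form $\psi\circ\theta$, where $\psi$ is a character of $\FF_q^*/K$.

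For a character $\chi$ of $\Gamma$, write $\chi(a)=\chi[L_a]$ if $L_a\nmid H$, and $\chi(a)=0$ otherwise. Up to scalars, the linear forms are $L$ and the $L'-bL$ with $b\in\FF_q$. Hence Theorem~\ref{thm:weil} gives $|\sum_{a\in\FF_q^*}\chi(a)|\leq5\sqrt q+1$ for $\chi\neq1$. If $\chi\notin\Psi$, then every $\chi\cdot(\psi\circ\theta)$ is nontrivial, so
$$\Bigl|\sum_{a\in K}\chi(a)\Bigr|=\frac1M\Bigl|\sum_{\psi}\overline{\psi(\gamma)}\sum_{a\in\FF_q^*}\bigl(\chi\cdot(\psi\circ\theta)\bigr)(a)\Bigr|\leq5\sqrt q+1.$$
Let $K'$ be the set of elements of $K$ which are not roots of $h$. The average of $\chi$ over $K'$ has absolute value at most $1/3$. Therefore, for independent uniform $a,a'\in K'$,
$$\mathbb E\Bigl|\frac{\chi(a)+\chi(a')}{2}\Bigr|\leq\Bigl(\frac{1+1/9}{2}\Bigr)^{1/2}<\frac34.$$

Let $(a_1,a_1'),\ldots,(a_d,a_d')$ be the first $d$ pairs of our sequence which contain no root of $h$. They are independent and uniform in $K'\times K'$. The random variable
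$$W_h=\sum_{\chi\notin\Psi}\ \prod_{i=1}^d\Bigl|\frac{\chi(a_i)+\chi(a_i')}{2}\Bigr|$$
has expectation at most $q^6(3/4)^d\leq q^{-5.5}$. There are at most $q^5$ quartics. So, with probability $1-o(1)$, we have $W_h<1$ for all $h$, and $x_1,\ldots,x_{50d}$ are distinct. In that case, the $d$ chosen pairs are among the first $d+4$.

Form $S$ by taking one element from each chosen pair. The proportion of the $2^d$ choices for which $[f_S]=[f]$ is
$$\frac1{|\Gamma|}\sum_\chi\overline{\chi[f]}\ \prod_{i=1}^d\frac{\chi(a_i)+\chi(a_i')}{2}.$$
Each $\chi\in\Psi$ contributes $1$ to the sum. The other characters together contribute at most $W_h<1$ in absolute value. Hence the proportion is nonzero.
\end{proof}

\begin{lemma}\label{lem:low}
Assume that the conclusion of Lemma~\ref{lem:residues} holds. Then $\Pi_d(B)=K$. Moreover, if $z\in V_d^*$ is neither special nor generic, then $z(f_S)=0$ for some $S\subseteq B$ with $|S|=d$.
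\end{lemma}

\begin{proof}
For $u\in K$, apply Lemma~\ref{lem:residues} to $h=X^4$ and $f=X^d+(-1)^duY^d$. We obtain $S$ with $z_u(f_S)=0$, so $u\in\Pi_d(B)$ by~\eqref{eq:product}.

Now let $h$ be a nonzero quartic with $hz=0$ and let $H=XYh$. Since $z$ vanishes on the multiples of $H$, it suffices to find $u\in K$ such that $\ker z\cap\ker z_u$ contains a form coprime to $H$. Suppose that there is none. The form $H$ has at most six irreducible factors. So, for each $u\in K$, one of them, say $p$, divides every element of $\ker z\cap\ker z_u$. Dually, the space of functionals annihilated by $p$, which has dimension $\deg p$, is contained in $\langle z,z_u\rangle$.

As $\kappa>6$, the same $p$ occurs for two values $u\neq u'$. Since $z$ is not special, $\langle z,z_u\rangle\cap\langle z,z_{u'}\rangle=\langle z\rangle$. Hence $p$ is linear and annihilates $z$. Then $z$ is special, a contradiction.
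\end{proof}

\subsection{Generic functionals}

The map $z\mapsto L_az$ is the projection from the point $\nu(a)$. The next lemma shows that two random projections of a set of generic points are almost injective and have almost disjoint images. It is essential that the set is allowed to have many more than $q$ elements.

\begin{lemma}\label{lem:step}
Let $e\geq10$ and let $\cZ\subseteq\PP(V_e^*)$ be a set of $N$ generic points, where $1\leq N\leq2q^{3/2}$. Let $a,a'\in K$ be independent and uniform. With probability at least $1-q^{-1/5}$, the set $L_a\cZ\cup L_{a'}\cZ\subseteq\PP(V_{e-1}^*)$ contains at least $3N/2$ generic points.
\end{lemma}

\begin{proof}
We begin with three deterministic claims.

\smallskip
\emph{(i) For $z\in\cZ$, there are at most five values of $a$ for which $L_az$ is not generic.}
Each such $a$ is a root of a nonzero quintic which annihilates $z$. By Lemma~\ref{lem:gcd}, the greatest common divisor of two such quintics annihilates $z$, so it has degree five. Hence all these quintics are proportional.

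\smallskip
\emph{(ii) For distinct $z,z'\in\cZ$, there is at most one pair $(a,a')$ for which $L_az$ and $L_{a'}z'$ are proportional. For $z=z'$, they are proportional only if $a=a'$.}
The second assertion holds because no nonzero linear form annihilates $z$. For the first, suppose that $L_az=\lambda L_{a'}z'$ and $L_bz=\mu L_{b'}z'$, with $(a,a')\neq(b,b')$. The quadratic form $\lambda L_bL_{a'}-\mu L_aL_{b'}$ annihilates $z'$, so it is zero. This forces $\lambda=\mu$ and $a=a'\neq b=b'$. Then $z-\lambda z'$ is annihilated by $L_a$ and $L_b$, which span $V_1$. So $z=\lambda z'$, a contradiction.

\smallskip
\emph{(iii) Let $\sigma(z)$ be the number of $a\in K$ for which $L_az$ is proportional to $L_az'$ for some $z'\in\cZ\setminus\{z\}$. Then $\sum_{z\in\cZ}\sigma(z)\leq3N^{3/2}$.}
For each such $z$ and $a$, fix one $z'$ and call it $z^a$. After scaling, $z^a=z+\lambda\nu(a)$ with $\lambda\neq0$. We show that the map $(z,a,b)\mapsto(z^a,z^b)$, defined for $a\neq b$, is at most two-to-one.

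The space $\langle z^a,z^b\rangle$ contains $z^a-z^b=\lambda\nu(a)-\mu\nu(b)$, with $\lambda\mu\neq0$. Up to scalars, it contains no other nonzero combination of two points of the curve, since otherwise $z^a$ would be a combination of four. Hence the points $z^a$ and $z^b$ determine the set $\{a,b\}$. The lines $\langle z^a,\nu(a)\rangle$ and $\langle z^b,\nu(b)\rangle$ are distinct, as $z\notin\langle\nu(a),\nu(b)\rangle$, so the ordered pair $(a,b)$ determines their common point $z$.

It follows that $\sum_z\sigma(z)(\sigma(z)-1)\leq2N^2$. By the Cauchy-Schwarz inequality, $\sum_z\sigma(z)\leq N+\sqrt2N^{3/2}$, which proves (iii).

\smallskip
Now list the $2N$ points $L_az$ and $L_{a'}z$ for $z\in\cZ$. Discard every entry which is not generic or coincides with another entry. By (i), (ii), and (iii), the expected number of discarded entries is at most
$$\frac{10N}{\kappa}+2\Bigl(\frac{N^2}{\kappa^2}+\frac N\kappa\Bigr)+\frac{6N^{3/2}}{\kappa}=O(Nq^{-0.24}).$$
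By Markov's inequality, it exceeds $N/2$ with probability at most $q^{-1/5}$.
\end{proof}

\begin{lemma}\label{lem:high}
With probability $1-o(1)$, for every generic $z\in V_d^*$ there is $S\subseteq B$ with $|S|=d$ and $z(f_S)=0$.
\end{lemma}

\begin{proof}
Fix $z$, and start with $e=d$ and $\cZ=\{z\}$. Examine the first $7d$ pairs in order, stopping when $e=9$. Call a pair successful if it satisfies the conclusion of Lemma~\ref{lem:step} for the current $\cZ$. After a success, replace $\cZ$ by
$$\min\bigl\{\lceil3|\cZ|/2\rceil,\lceil q^{3/2}\rceil\bigr\}$$
of the new generic points, chosen by a fixed rule, and decrease $e$ by one. After a failure, change nothing. Every point of $\cZ$ is obtained from $z$ by applying one linear form $L_{x_i}$ from each successful pair.

Conditionally on the earlier pairs, each pair fails with probability at most $q^{-1/5}$. If we do not reach $e=9$, then at least $6d$ pairs fail. This has probability at most $2^{7d}q^{-6d/5}$. If we reach $e=9$, then $|\cZ|\geq q^{3/2}$, because $(3/2)^{d-9}\geq q^{3/2}$.

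Suppose that we are in the latter case. Call $f\in V_9$ bad if $y(f)\neq0$ for all $y\in\cZ$. For a uniform $f\in V_9$, the events $y(f)=0$ have probability $1/q$ and are pairwise independent. By Chebyshev's inequality, $f$ is bad with probability at most $q/|\cZ|\leq q^{-1/2}$. So there are at most $q^{9.5}/(q-1)$ bad forms up to scalars. Hence, for independent uniform $a_1,\ldots,a_9\in K$, the form $L_{a_1}\cdots L_{a_9}$ is bad with probability at most
$$\frac{9!\,q^{9.5}}{(q-1)\kappa^9}=O(q^{-0.41})\leq q^{-1/3}.$$
Split $x_{14d+1},\ldots,x_{50d}$ into $4d$ blocks of nine. They are independent of $\cZ$, so they all give bad forms with probability at most $q^{-4d/3}$. If some block does not, then $z$ vanishes on a product of $d$ forms $L_{x_i}$ with distinct indices $i\leq50d$.

There are at most $q^{d+1}$ choices for $z$, and
$$q^{d+1}\bigl(2^{7d}q^{-6d/5}+q^{-4d/3}\bigr)=o(1).$$
The lemma follows, since $x_1,\ldots,x_{50d}$ are distinct with probability $1-o(1)$.
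\end{proof}

Lemmas~\ref{lem:residues}, \ref{lem:low}, and~\ref{lem:high} together yield the following.

\begin{theorem}\label{thm:short}
There is an absolute constant $q_0$ with the following property. Let $q\geq q_0$, let $K\subseteq\FF_q^*$ be a subgroup of index at most $q^{1/100}$, and let $d=\lceil40\ln q\rceil$. Then there is $B\subseteq K$ with $|B|=50d$ such that:
\begin{enumerate}
\item $\Pi_d(B)=K$,
\item for every nonspecial $z\in V_d^*$, there is $S\subseteq B$ with $|S|=d$ and $z(f_S)=0$.
\end{enumerate}
\end{theorem}

The same set works in every larger dimension, and the other evaluation points may be arbitrary.

\begin{corollary}\label{cor:lift}
Let $B$ and $d$ be as in Theorem~\ref{thm:short}. Let $k>d$ and let $B\subseteq A\subseteq\FF_q^*$ with $|A\setminus B|\geq k-d$. Then every nonspecial $y\in V_{k-1}^*$ lies in the span of $k-1$ points of $\nu(A)$.
\end{corollary}

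\begin{proof}
Choose $T\subseteq A\setminus B$ with $|T|=k-d$. For $a\in T$, let $y_a=f_{T\setminus\{a\}}\,y\in V_d^*$. If some $y_a$ is not special, then $y_a(f_S)=0$ for some $S\subseteq B$ of size $d$. So $y$ lies in the span of the $k-1$ points $\nu(S\cup T\setminus\{a\})$, as required.

Suppose that every $y_a$ is special. Then $y$ is annihilated by the forms $g_a=f_{E_a}f_{T\setminus\{a\}}$, where each $E_a$ is either a single point or $\{0,\infty\}$. Fix $a_0\in T$, and let $g$ be a divisor of $g_{a_0}$ of least degree which annihilates $y$. For all $a\in T$ we have $\deg\lcm(g,g_a)\leq|T|+4\leq k$. By Lemma~\ref{lem:gcd} and minimality, $g$ divides $g_a$.

If $g$ divides $f_T$, then $y\in\langle\nu(T)\rangle$ and we are done. Otherwise, some $L_b$ has larger multiplicity in $g$ than in $f_T$, and so $b\in E_a$ for all $a\in T$. If $b\in T$, then $L_b^2$ divides $g$ but not $g_b$, which is impossible. Hence $b\notin T$. It follows that $a\notin E_a$, and thus $L_a\nmid g$, for every $a\in T$. Then $g$ divides $f_{E_{a_0}}$, contradicting the assumption that $y$ is not special.
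\end{proof}

\section{Subset sums with a missing element}\label{sums}

In this section, we construct a multiset in a small abelian group whose sums of $k-1$ terms miss an element, although its sums of $k-2$ terms cover the group. With at least two cyclic factors, the sums of $k$ terms cover the group as well. As in~\cite{H73}, the multiset is supported on the vertices of a cube. We lower the multiplicities, so that every group element has a representation in which some vertex is used many times, but is far from being used up.

\begin{definition}\label{def:admissible}
Let $k\geq40$, $\ell$, $\Delta$, and $a_i,b_i$ for $1\leq i\leq\ell$ be positive integers. Put
$$M_i=k-1-a_i-b_i,\qquad U=\sum_{i=1}^\ell(a_i+b_i).$$
These parameters are {\bf admissible} if $U\leq k-2\ell$, $10\Delta\leq k$, and for all $i$
$$2^\ell\Delta\leq a_i\leq b_i\leq a_i+1,\qquad M_i\geq2\Delta.$$
For $t\in\{0,1\}^\ell$, let
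$$w(t)=\sum_{t_i=0}a_i+\sum_{t_i=1}b_i,\qquad s_t=k-2-w(t).$$
A {\bf selection} of size $J$ is a family of integers $0\leq m_t\leq s_t$ with $\sum_tm_t=J$. Its {\bf sum} is the class of $\sum_tm_t\,t$ in $G=\ZZ/M_1\times\cdots\times\ZZ/M_\ell$. It is {\bf flexible} if $\Delta\leq m_t\leq s_t-\Delta$ for some $t$.
\end{definition}

For admissible parameters, we have
\begin{equation}\label{eq:capacity}
\sum_ts_t=2^\ell(k-2)-2^{\ell-1}U,\qquad s_t\geq k-2-\frac{U+\ell}{2}\geq\frac k2-2\geq3\Delta.
\end{equation}

\begin{proposition}\label{prop:labels}
For admissible parameters, the following hold:
\begin{enumerate}
\item no selection of size $k-1$ has sum $(a_1,\ldots,a_\ell)$,
\item every element of $G$ is the sum of a flexible selection of size $k-2$,
\item if $\ell\geq2$, every element of $G$ is the sum of a flexible selection of size $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
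We view a selection of size $J$ as a $J\times\ell$ matrix of zeros and ones, in which $t$ occurs $m_t$ times as a row. Let $x_i\in\ZZ$ be the number of ones in the $i$-th column.

Suppose that $J=k-1$ and $x_i\equiv a_i\pmod{M_i}$ for all $i$. Then either $x_i\leq a_i$, or $x_i\geq a_i+M_i=J-b_i$. Let $t_i=0$ in the first case and $t_i=1$ in the second. At most $w(t)$ rows differ from $t$, so $m_t\geq k-1-w(t)>s_t$. This proves (1).

To prove (2) and (3), write $J=k-2+2\epsilon$, with $\epsilon=0$ and $\epsilon=1$ respectively. The interval $[a_i+\epsilon,\,J-b_i-\epsilon]$ contains exactly $M_i$ integers, so we may represent the given element of $G$ by integers $x_i$ in these intervals. Since $U+2\ell\epsilon\leq J$, we can choose $\ell$ disjoint blocks of rows, the $i$-th of size $a_i+b_i+2\epsilon$. In the $i$-th column, put $a_i+\epsilon$ ones and $b_i+\epsilon$ zeros in the $i$-th block, and fill the other entries so that there are $x_i$ ones in total. For any $t$, at least $w(t)+\ell\epsilon$ rows differ from $t$. Hence
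$$m_t\leq J-w(t)-\ell\epsilon=s_t+(2-\ell)\epsilon\leq s_t,$$
and we have a selection with the required size and sum.

Suppose that it is not flexible. Then every $t$ is either light, meaning $m_t<\Delta$, or heavy, meaning $m_t>s_t-\Delta$. Each column has at least $2^\ell\Delta$ zeros and at least $2^\ell\Delta$ ones. So, for each $i$, both values of $t_i$ occur among the heavy vertices. By~\eqref{eq:capacity}, three heavy vertices would account for more than $3(2k/5-2)>k$ rows. Therefore there are exactly two heavy vertices, and they are opposite, say $t$ and $\bar t$.

If $\ell=1$, this gives $k-2\geq s_0+s_1-2\Delta+2$, that is $2\Delta\geq M_1+1$, a contradiction. If $\ell\geq2$, take $\Delta$ rows equal to $t$ and $\Delta$ rows equal to $\bar t$, and flip their first entries. The column sums do not change, and two light vertices now occur between $\Delta$ and $2\Delta$ times each. By~\eqref{eq:capacity}, the result is a flexible selection.
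\end{proof}

\begin{example}
The mechanism is already visible for parameters too small to be admissible. Let $k=10$, $a_1=b_1=2$, and $a_2=b_2=1$. Then $G=\ZZ/5\times\ZZ/7$, and each of the four vertices may be used five times. The sums of eight terms cover $G$, and so do the sums of ten terms. Nine terms with sum $(2,1)$ would have $x_1\in\{2,7\}$ and $x_2\in\{1,8\}$, and would therefore use one vertex at least six times.
\end{example}

\section{Isolated MDS codes}\label{isolated}

In this section, we assemble the codes. We first give a criterion for completeness, and then show that the family is closed under duality.

\begin{definition}
Let $A\subseteq\FF_q^*$, $\eta\in\FF_q^*$, $b\in\{0,\infty\}$, and $3\leq k\leq|A|$. We let
$$\cK_k(A,\eta,b)=\nu(A)\cup\{\nu(b),z_\eta\}\subseteq\PP(V_{k-1}^*).$$
Evaluating $V_{k-1}$ at these functionals gives a code $C_k(A,\eta,b)$ of length $|A|+2$ and dimension $k$.
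\end{definition}

\begin{proposition}\label{prop:complete}
Let $B$ and $d$ be as in Theorem~\ref{thm:short}, and let $B\subseteq A\subsetneq\FF_q^*$. Assume that $k>d$, $|A\setminus B|\geq k-d$, and
$$\eta\notin\Pi_{k-1}(A),\qquad \Pi_{k-2}(A)=\FF_q^*.$$
Then $\cK_k(A,\eta,b)$ is a complete arc, and the dual of $C_k(A,\eta,b)$ has covering radius $k-1$.
\end{proposition}

\begin{proof}
Any $k$ points of the curve are independent. The point $z_\eta$ and $k-1$ points of $\nu(A)$ are independent by~\eqref{eq:product}. Since $\langle\nu(b),z_\eta\rangle=\langle\nu(0),\nu(\infty)\rangle$, the points $\nu(b)$, $z_\eta$, and $k-2$ points of $\nu(A)$ are independent as well. So we have an arc.

Nonspecial points lie in the span of $k-1$ points of the arc by Corollary~\ref{cor:lift}. The line $\langle\nu(0),\nu(\infty)\rangle$ is spanned by two points of the arc. The remaining points outside the arc are the $\nu(x)$ with $x\in\FF_q^*\setminus A$. Choose $S\subseteq A$ of size $k-2$ with product $\eta/x$. By~\eqref{eq:product}, the functionals $z_\eta$, $\nu(x)$, and $\nu(a)$ for $a\in S$ all vanish on $f_{S\cup\{x\}}$. Hence $\nu(x)$ lies on the hyperplane spanned by $z_\eta$ and $\nu(S)$, and the arc is complete.

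In particular, the covering radius of the dual code is at most $k-1$. On the other hand, the span of $k-2$ points of the arc is contained in the span of $k-1$ points of $\nu(A\cup\{0,\infty\})$. So it does not contain $\nu(x)$ for $x\in\FF_q^*\setminus A$.
\end{proof}

\begin{proposition}\label{prop:dual}
Let $\pi=\prod_{a\in A}a$ and $r=|A|+2-k$, and assume that $k,r\geq3$. Then $C_k(A,\eta,\infty)^\perp$ is equivalent to $C_r(A,\pi/\eta,0)$.
\end{proposition}

\begin{proof}
Let $f\in V_{k-1}$ and $g\in V_{r-1}$, so that $fg$ has degree $|A|$. Lagrange interpolation on $A\cup\{0\}$ gives
$$\sum_{a\in A}v_af(a)g(a)+\frac{f(0)g(0)}{(-1)^{|A|}\pi}-f(\infty)g(\infty)=0,$$
where the $v_a\in\FF_q^*$ depend only on $A$. Substituting $f(0)=z_\eta(f)+(-1)^{k-1}\eta f(\infty)$, we obtain
$$\sum_{a\in A}v_af(a)g(a)+\frac{(-1)^{|A|}}{\pi}\,z_\eta(f)g(0)+\frac{(-1)^{r-1}\eta}{\pi}\,f(\infty)z_{\pi/\eta}(g)=0.$$
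Hence the two codes are orthogonal after permuting and rescaling coordinates, and their dimensions add up to the length.
\end{proof}

\begin{theorem}\label{thm:general}
Consider admissible parameters for which $M_1,\ldots,M_\ell$ are pairwise coprime, and let
$$M=M_1\cdots M_\ell,\qquad n=2+2^\ell(k-2)-2^{\ell-1}U.$$
Let $q\equiv1\pmod M$ be a prime power such that
$$q\geq\max\{q_0,M^{100},2Mk\}\qquad\text{ and }\qquad50\lceil40\ln q\rceil\leq\Delta.$$
Then there is an $[n,k]_q$ MDS code $C$ with $\alpha_{k-1}(C)=n-k+1$. If $\ell\geq2$, then both $C$ and $C^\perp$ satisfy~\eqref{eq:isolated}, each with its own dimension.
\end{theorem}

\begin{proof}
The group $G$ is cyclic of order $M$, so there is a surjective homomorphism $\tau:\FF_q^*\to G$. Let $K$ be its kernel, and let $B\subseteq K$ and $d$ be given by Theorem~\ref{thm:short}. Then $d\leq|B|\leq\Delta\leq s_t\leq k\leq|K|$ for all $t\in\{0,1\}^\ell$. Choose $g_t\in\tau^{-1}(t)$, with $g_0=1$, and sets $A_t$ such that
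$$g_tB\subseteq A_t\subseteq g_tK,\qquad|A_t|=s_t.$$
The $A_t$ are disjoint, and their union $A$ has $n-2$ elements by~\eqref{eq:capacity}. Choose $\eta$ with $\tau(\eta)=(a_1,\ldots,a_\ell)$. By Proposition~\ref{prop:labels}(1), $\eta\notin\Pi_{k-1}(A)$.

Consider a flexible selection of size $J$ with sum $x\in G$, say with $\Delta\leq m_t\leq s_t-\Delta$. Fix $m_{t'}$ elements of $A_{t'}$ for each $t'\neq t$, and $m_t-d$ elements of $A_t\setminus g_tB$. Complete them by any $d$ elements of $g_tB$. As $\Pi_d(B)=K$, the resulting products cover the coset $\tau^{-1}(x)$. By Proposition~\ref{prop:labels}, we conclude that $\Pi_{k-2}(A)=\FF_q^*$, and that $\Pi_k(A)=\FF_q^*$ if $\ell\geq2$.

The existence of a flexible selection of size $k-2$ also shows that $|A|\geq k-2+\Delta$. Thus $|A\setminus B|\geq k-d$. Moreover, $k\geq10\Delta>d$, and $A\neq\FF_q^*$ because $\eta\notin\Pi_{k-1}(A)$ and $|A|\leq2^\ell k\leq Mk<q-1$. By Propositions~\ref{prop:complete} and~\ref{prop:arc}, the code $C=C_k(A,\eta,\infty)$ is MDS, $\alpha_{k-1}(C)=n-k+1$, and $\rho(C^\perp)=k-1$.

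Let now $\ell\geq2$ and $r=n-k$. Passing to complements in $A$, we get $\pi/\eta\notin\Pi_{r-1}(A)$ and $\Pi_{r-2}(A)=\FF_q^*$. We also have $r\geq\Delta>d$ and $|A\setminus B|=r+k-2-|B|\geq r-d$. By Propositions~\ref{prop:dual} and~\ref{prop:complete}, the arc of $C^\perp$ is complete and $\rho(C)=r-1$. The claim follows from Proposition~\ref{prop:arc} and~\eqref{eq:radius}.
\end{proof}

It remains to choose the parameters. In the next statement, the implied constants depend only on $R$.

\begin{theorem}\label{thm:main}
For every $0<R<1$ there is $c>0$ with the following property. For every large enough integer $m$, there are integers
$$n=m+O(1),\qquad k=Rn+O(1),\qquad M\leq n^{O(1)}$$
such that, for every prime power $q\equiv1\pmod M$ with $M^{100}\leq q\leq2^{cn}$, there is an $[n,k]_q$ MDS code $C$ with
$$\alpha_{k-1}(C)=\alpha_k(C)=n-k+1\qquad\text{ and }\qquad\alpha_{k+1}(C)=n-k-1.$$
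In particular, there is an isolated $[n,k]_q$ MDS code for some prime $q>2^{cn-1}$.
\end{theorem}

\begin{proof}
Since Theorem~\ref{thm:general} applies to a code and to its dual, we may assume that $R\leq1/2$. Define $\ell\geq2$ by $2^{-\ell}<R\leq2^{1-\ell}$, and let $\beta=2-2^{1-\ell}/R$, so that $0<\beta\leq1$. Let $k=\lfloor Rm\rfloor$, and let $v$ be the least integer with $\ell!\,v\geq k-\beta k/\ell+2$. Put
$$M_i=1+\ell!\,(v+i),\qquad1\leq i\leq\ell.$$
A prime dividing two of the $M_i$ would be at most $\ell$, hence would divide $\ell!$. So the $M_i$ are pairwise coprime.

Write $k-1-M_i=a_i+b_i$ with $a_i\leq b_i\leq a_i+1$. Then $a_i+b_i\leq\beta k/\ell-2$ and $a_i+b_i=\beta k/\ell+O(1)$. Hence $U\leq k-2\ell$ and $U=\beta k+O(1)$, while $k/2\leq M_i\leq k$. With $\Delta=\lfloor\beta k/(2^{\ell+2}\ell)\rfloor$, the parameters are admissible for large $m$. The length is
$$n=(2^\ell-2^{\ell-1}\beta)k+O(1)=k/R+O(1),$$
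and $k/2\leq M\leq n^\ell$. Since $\Delta$ grows linearly with $n$, there is $c>0$ such that, for large $m$, every $q$ as in the statement satisfies the hypotheses of Theorem~\ref{thm:general}. The last assertion follows from Theorem~\ref{thm:SW} with $x=2^{cn}$ and $\gamma=\ell+1$.
\end{proof}

At rates above $1/2$, if we only exclude subcodes, then the length and the dimension can be prescribed exactly.

\begin{theorem}\label{thm:everyn}
For every $0<\varepsilon<1/4$ there is $c>0$ with the following property. Let $n$ be large enough, let $(1/2+\varepsilon)n\leq k\leq(1-\varepsilon)n$, and let $q\equiv1\pmod{n-k+1}$ be a prime power with $n^{100}\leq q\leq2^{cn}$. Then there is an $[n,k]_q$ MDS code with no MDS subcode of dimension $k-1$. Its dual has no MDS supercode of dimension $n-k+1$.
\end{theorem}

\begin{proof}
Take $\ell=1$ and $a_1+b_1=2k-n-2$ with $a_1\leq b_1\leq a_1+1$, so that $M_1=n-k+1$. With $\Delta=\lfloor\varepsilon n/10\rfloor$, the parameters are admissible for large $n$, and the length in Theorem~\ref{thm:general} is exactly $n$. That theorem gives the first claim. The second follows because the dual of an MDS code is MDS.
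\end{proof}

\section{Chains of MDS codes and complete arcs}\label{chains}

In this section, we return to the bound of~\cite[Remark~6.7]{CGL}. A {\bf maximal chain} of MDS codes is a sequence $C_1\subseteq\cdots\subseteq C_n=\FF_q^n$ of MDS codes with $\dim C_i=i$.

\begin{corollary}\label{cor:chain}
Let $Q(n)$ be the largest prime power $q$ for which some nonzero MDS code of length $n$ over $\FF_q$ belongs to no maximal chain of MDS codes. There is an absolute constant $c>0$ such that, for all large $n$,
$$2^{cn}\leq Q(n)<\binom{n}{\lfloor n/2\rfloor}.$$
The same bounds hold for the largest $q$ for which two MDS codes over $\FF_q$, of length $n$ and of equal dimension, have different code distances.
\end{corollary}

\begin{proof}
If $q\geq\binom{n}{\lfloor n/2\rfloor}$, apply Proposition~\ref{prop:arc} repeatedly to a code and to its dual. This shows that every nonzero MDS code belongs to a maximal chain, and so has $\alpha_i=n-i+1$ for all $i$. For the lower bound, apply Theorem~\ref{thm:everyn} with $k=\lfloor3n/4\rfloor$ and a prime given by Theorem~\ref{thm:SW}. The resulting code has $\alpha_{k-1}=n-k+1$, while a Reed-Solomon code with the same parameters has $\alpha_{k-1}=n-k+2$.
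\end{proof}

By Proposition~\ref{prop:arc}, a complete arc with $n$ points in dimension $k-1\geq1$ satisfies $q<\binom{n}{k-1}\leq2^n$, so $n>\log_2q$. Theorem~\ref{thm:main} shows that this order of magnitude is attained.

\begin{corollary}\label{cor:arcs}
For every $0<R<1$, there are infinitely many primes $q$ for which some projective space $\PP^{k-1}(\FF_q)$ contains a complete arc with $n=O(\log q)$ points, where $k=Rn+O(1)$ and the implied constants depend on $R$.
\end{corollary}

\begin{remark}
Our results determine the field size only up to the constant in the exponent. The value of $c$ that comes out of the proof is very small, and we do not know whether $Q(n)=2^{(1-o(1))n}$. The proof also needs the congruence condition on $q$, and it does not produce the set $B$ explicitly.

Finally, we bound the size of the field, and not the degree of the extension in~\cite[Theorem~6.6]{CGL}. Indeed, if $x\in\FF_{q^2}\setminus\FF_q$, then $\nu(x)$ can be added to each of our arcs, so our codes acquire MDS subcodes of codimension one over $\FF_{q^2}$.
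\end{remark}

\begin{thebibliography}{99}

\bibitem{BGP} D. Bartoli, M. Giulietti, and I. Platoni, On the covering radius of MDS codes, \emph{IEEE Trans. Inform. Theory} 61 (2015), 801--811.

\bibitem{BPR} P. Beelen, S. Puchinger, and J. Rosenkilde, Twisted Reed-Solomon codes, \emph{IEEE Trans. Inform. Theory} 68 (2022), 3047--3061.

\bibitem{CGL} E. Camps-Moreno, E. Gorla, and H. H. L\'opez, Code distances: a new family of invariants of linear codes, arXiv preprint, September 2025.

\bibitem{CW07} Q. Cheng and D. Wan, On the list and bounded distance decodability of Reed-Solomon codes, \emph{SIAM J. Comput.} 37 (2007), 195--209.

\bibitem{Dav} H. Davenport, \emph{Multiplicative Number Theory}, third edition, Springer, 2000.

\bibitem{D94} A. D\"ur, On the covering radius of Reed-Solomon codes, \emph{Discrete Math.} 126 (1994), 99--105.

\bibitem{ER65} P. Erd\H{o}s and A. R\'enyi, Probabilistic methods in group theory, \emph{J. Analyse Math.} 14 (1965), 127--138.

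\bibitem{F26} X. Fan, Deep holes of Reed-Solomon and projective Reed-Solomon codes, arXiv:2610.31460, 2026.

\bibitem{H73} H. Harborth, Ein Extremalproblem f\"ur Gitterpunkte, \emph{J. Reine Angew. Math.} 262/263 (1973), 356--360.

\bibitem{K17} K. Kaipa, Deep holes and MDS extensions of Reed-Solomon codes, \emph{IEEE Trans. Inform. Theory} 63 (2017), 4940--4948.

\bibitem{KV} J. H. Kim and V. H. Vu, Small complete arcs in projective planes, \emph{Combinatorica} 23 (2003), 311--363.

\bibitem{LY} Y. Li and P. Yuan, MDS codes containing a fixed subcode over finite field extensions, arXiv:2610.34016, 2026.

\bibitem{P96} R. Pellikaan, On the existence of error-correcting pairs, \emph{J. Statist. Plann. Inference} 51 (1996), 229--242.

\bibitem{RL89} R. M. Roth and A. Lempel, A construction of non-Reed-Solomon type MDS codes, \emph{IEEE Trans. Inform. Theory} 35 (1989), 655--657.

\bibitem{W97} D. Wan, Generators and irreducible polynomials over finite fields, \emph{Math. Comp.} 66 (1997), 1195--1212.

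\bibitem{WL} P. Wang and J. Luo, Extension of MDS codes over finite fields, arXiv:2610.31023, 2026.

\bibitem{WDC} Y. Wu, C. Ding, and T. Chen, Extended codes and deep holes of MDS codes, arXiv:2312.05534, 2023.

\end{thebibliography}

\end{document}
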